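\documentclass{article}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{{\mathcal A}}
\newcommand{\mB}{{\mathcal B}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mU}{{\mathcal U}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bI}{{\mathbb I}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Queue Size Scaling of Proportionally Fair\\ Switch Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n\times n$ input-queued switch under proportionally fair scheduling, the MaxWeight-$(\alpha,g)$ policy with $\alpha=1$ and $g=\log$. Zhong conjectured that this policy has optimal queue size scaling in heavy traffic, in both the load and the size of the switch.

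We take Bernoulli arrivals that load every port to $\rho$, with rates within a factor $K$ of uniform. We prove that the stationary mean number of jobs is $\beta/(1-\rho)$, for an explicit $\beta\le n$, up to an error of order
\[
n(1-\rho)^{-1+c}+n(K\log 2n)^{C}.
\]
Here $c,C>0$ are absolute constants. The estimate holds for all $n\geq2$, all $\rho<1$ and every way of drawing the random matching. For such traffic, this proves the conjecture, and identifies the heavy traffic constant, whenever $1/(1-\rho)$ exceeds a fixed power of $K\log 2n$. At lighter loads it proves the conjectured scaling up to a power of $K\log 2n$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An input-queued switch has $n$ inputs, $n$ outputs and one queue for each of the $n^2$ pairs. In each time slot it serves a matching. Many policies keep the switch stable whenever the load $\rho$ on each port is below one, so stability says little about which policy to use. A finer test is how the number of waiting jobs grows with $n$ and $\rho$. Under uniform traffic no policy can do better than order $n/(1-\rho)$ in heavy traffic. We first recall the policy that has been conjectured to attain this order, and then explain the difficulty.

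\subsubsection*{Proportionally Fair Scheduling}
Walton \cite{Wa13} introduced the MaxWeight-$(\alpha,g)$ policies and proved them throughput optimal. They serve a random schedule whose mean $s$ maximizes $\sum_j g_j(s_j)Q_j^\alpha$. The \emph{proportionally fair} policy is the case
\begin{align*}
&\text{maximize} &&\sum_{i,k} Q_{ik}\log s_{ik}\\
&\text{over} && \text{convex combinations $s$ of matchings.}
\end{align*}
It uses only the current queue sizes and has no parameters. The first open problem listed in \cite{Wa13} is a conjecture of Zhong \cite[p.~102]{Zh12}: this policy has optimal queue size scaling in heavy traffic, with respect to both traffic intensity and network size.

\subsubsection*{Large Switches}
Heavy traffic analysis usually fixes $n$ and lets $\rho\to1$. Every queue is then long, and the matrix of queue sizes stays near a set of dimension $2n-1$. This is called state space collapse.

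The picture fails when $n$ grows with the load. If there are about $n/(1-\rho)$ jobs and $1-\rho=1/n$, a typical queue holds a bounded number of jobs. If $1-\rho$ is much larger than $1/n$, almost every queue is empty. Individual queues then have no fluid limit. Also, the policy specifies only the \emph{mean} of the matching, so the services of different queues can be perfectly correlated.

\subsubsection*{Contribution}
We show that the heavy traffic formula survives in these regimes. Under uniform Bernoulli traffic, Theorem \ref{MainThrm} gives the stationary mean
\[
\bE\sum_{i,k}Q_{ik}=(1+o(1))\,\frac{n}{1-\rho}
\]
as $n\to\infty$, provided only that $1/(1-\rho)$ exceeds a fixed power of $\log n$. This includes $\rho=1-n^{-b}$ for every $b>0$. The mean delay is therefore asymptotic to $1/(1-\rho)$, and is asymptotically within a factor of two of the optimum.

The theorem also covers non-uniform rates that load all ports equally and lie within a factor $K$ of uniform. We do not treat unequal port loads or sparse rate matrices. When $1/(1-\rho)$ is below a power of $K\log 2n$, we obtain the optimal scaling only up to a power of $K\log 2n$.

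The proof shows that the $2n$ port prices collapse even though the $n^2$ queues do not. Its main tool is a Lyapunov function built from the level sets of the prices, which does not see the fluctuations of individual queues.

\section{Related work}\label{sec:related}
Shah, Tsitsiklis and Zhong \cite{STZ11} asked whether some policy achieves $O(n/(1-\rho))$, ignoring logarithms. Batching gives $O(n\log n/(1-\rho)^2)$ \cite{NMC07}. Emulating a store-and-forward network gives $O(n/(1-\rho)+n^3)$ \cite{SWZ14}. For uniform traffic, the range between these bounds was improved by batching policies in \cite{STZ16,XuZh20,WeSr22}. Most recently, Ameen and Wang \cite{AmWa26} obtained $O(n\log(n/(1-\rho))/(1-\rho)^{1+b})$ for each fixed $b>0$, with a policy that depends on $b$ and $\rho$. For uniform traffic, Theorem \ref{MainThrm} removes the factor $(1-\rho)^{-b}$ at every load, at the price of a power of $\log n$. Once $1/(1-\rho)$ exceeds a power of $\log n$, it removes all logarithms as well.

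Maguluri and Srikant \cite{MaSr16} found the heavy traffic limit of the mean queue size under MaxWeight, using the drift method of \cite{ErSr12}. Their estimates allow $n$ to grow if $1-\rho$ vanishes faster than $n^{-4}$.

Proportional fairness is due to Kelly \cite{Ke97}. It was proposed for switches by Shah and Wischik \cite{ShWi11}. For a fixed bandwidth sharing network, its heavy traffic behaviour was found by Kang et al.\ \cite{KKLW09} and, in steady state, by Wang et al.\ \cite{WMSY22}. The quadratic drift identity in Section \ref{sec:main} follows \cite{MaSr16,WMSY22}. Our work lies in bounding its boundary term uniformly in $n$.

We borrow two further ideas. Our Lyapunov function is an integrated \emph{excess mass}, a functional used in statistics to estimate level sets of densities \cite{MuSa91,Po95}. It is a restricted form of the Lyapunov function of Bonald and Massouli\'e \cite{BoMa01}. Our analysis of a single port compares it with constant-price solutions in $L_1$, in the manner of Kruzhkov \cite{Kr70}.

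\section{Structure}\label{sec:structure}
Section \ref{sec:notation} fixes notation. Section \ref{sec:policy} defines the policy and states Theorem \ref{MainThrm}. Section \ref{sec:paths} sets up the sample path analysis and states our state space collapse result, Proposition \ref{Collapse}. Section \ref{sec:L2} proves collapse in mean square, and Section \ref{sec:ports} strengthens this to Proposition \ref{Collapse}. Section \ref{sec:main} deduces the theorem. Two lemmas are proved in the Appendix.

\section{Queueing Network Notation}\label{sec:notation}
Let $n\ge2$. We call the inputs \emph{rows}, indexed by $i$, and the outputs \emph{columns}, indexed by $k$. The letter $l$ ranges over all $2n$ \emph{ports}.

For an $n\times n$ matrix $X$, let $X(l)$ be the sum of its entries at port $l$, and $X(E)$ the sum over a set $E$ of queues. For a set $\mK$ of columns, $X_i(\mK)=\sum_{k\in\mK}X_{ik}$. We write $X_l\in\bR^n$ for a row or column of $X$, $\|X\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

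The queue sizes evolve by
\[
Q(t+1)=Q(t)-S(t+1)+a(t+1),
\]
where $S(t+1)$ is a matching of queues that are non-empty at time $t$. The arrivals $a_{ik}(t)$ are independent Bernoulli variables, independent of the past and of $S(t)$. Their means are $\lambda=\rho\nu$, where $0<\rho<1$, the matrix $\nu$ is doubly stochastic and, for some $K\geq1$,
\begin{equation}\label{dense}
\frac1{Kn}\le \nu_{ik}\le\frac Kn\qquad\text{for all }i,k.
\end{equation}
Uniform traffic is the case $K=1$. We put $\eps=1-\rho$. We write $|Q|$ for the total number of jobs, $W_l=Q(l)$ for the \emph{workload} of port $l$, and $W^*=\max_lW_l$.

\section{The Proportionally Fair Policy}\label{sec:policy}
Let $\sigma(Q)$ solve
\begin{align*}
&\text{maximize} &&\sum_{i,k:\,Q_{ik}>0} Q_{ik}\log s_{ik}\\
&\text{over} && s\geq0,\quad s(l)\le1\text{ for all }l,\quad s_{ik}=0\text{ if }Q_{ik}=0 .
\end{align*}
The feasible set is the convex hull of the available matchings. For each $Q$, fix any law on these matchings with mean $\sigma(Q)$. The proportionally fair policy draws $S(t+1)$ from the law belonging to $Q(t)$. We write $\sigma(t)=\sigma(Q(t))$, and likewise for other functions of the state.

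Let $I_l=1-\sigma(l)$, and call port $l$ \emph{idle} if $I_l>0$. The total idleness is $I^\Sigma=\sum_iI_i=\sum_kI_k$. For each $Q$, fix Lagrange multipliers, or \emph{prices}, $p_l\ge0$. They satisfy
\begin{equation}\label{KKT}
Q_{ik}=\sigma_{ik}x_{ik},\qquad x_{ik}:=p_i+p_k,\qquad p_lI_l=0.
\end{equation}
Summing gives $\sum_lp_l=|Q|$. If $p_l>0$ then $\sigma(l)=1$, so $p_l\le W_l$ in all cases.

Regard the ports as an electrical network in which $i$ and $k$ are joined by a conductance $\nu_{ik}$. Let $R_{ik}$ be the effective resistance between them, and define
\[
\beta(\nu)=\frac12\sum_{i,k}\nu_{ik}(1-\nu_{ik})R_{ik}.
\]
Foster's identity \cite{Fo49} states that $\sum_{i,k}\nu_{ik}R_{ik}=2n-1$. Hence $n-\frac12-K\le\beta(\nu)\le n-\frac12$. For uniform traffic, $\beta(\nu)=n-\frac32+\frac1{2n}$.

\begin{theorem}\label{MainThrm}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $0<\rho<1$, and let the arrivals be Bernoulli with rates $\rho\nu$, where $\nu$ is doubly stochastic and satisfies \eqref{dense}. Under the proportionally fair policy, with any choice of matching laws, the queue size process has a unique stationary distribution, and under it
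\[
\left|\,\bE|Q|-\frac{\beta(\nu)}{1-\rho}\right|\le \frac{Cn}{(1-\rho)^{1-c}}+Cn(K\log 2n)^C .
\]
\end{theorem}

\begin{remark}
Under any policy, the workload of a row dominates the single server queue $W(t+1)=(W(t)-1)_++a(t+1)(i)$. The stationary mean of that queue is at least $\mathrm{Var}(a(t)(i))/(2\eps)$. Summing over rows gives the usual lower bound $\bE|Q|\ge\rho(n-K)/(2(1-\rho))$; see \cite{MaSr16}.
\end{remark}

We will use the following crude bound, proved in Appendix \ref{app}.

\begin{lemma}\label{Crude}
The queue size process has a unique stationary distribution. Under it, for an absolute constant $C$ and all $y\ge0$,
\[
\bP\big(W^*\ge C\eps^{-2}\log(n/\eps)+y\big)\le e^{-\eps y/8}.
\]
\end{lemma}

\section{Sample Path Model}\label{sec:paths}

\subsubsection*{Least Squares Prices}
Call $v\in\bR^{2n}$ \emph{balanced} if $\sum_iv_i=\sum_kv_k$. By \eqref{dense}, balanced vectors satisfy
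\begin{equation}\label{coercive}
\sum_{i,k}\nu_{ik}(v_i+v_k)^2\ge \|v\|_2^2/K.
\end{equation}
Let $\pi$ be the balanced vector obtained from $p$ by adding a constant to the rows and subtracting it from the columns. Then $x_{ik}=\pi_i+\pi_k$ and $|\pi_l|\le2W^*$. An idle port has the least value of $\pi$ on its side of the switch.

For a matrix $X$, let $z(X)$ be the unique balanced solution of
\begin{equation}\label{zdef}
z_i+\sum_k\nu_{ik}z_k=X(i),\qquad z_k+\sum_i\nu_{ik}z_i=X(k).
\end{equation}
Define the quadratic form
\[
\Phi(X)=\sum_lz_l(X)X(l)=\sum_{i,k}\nu_{ik}\big(z_i(X)+z_k(X)\big)^2.
\]
Its value at the unit matrix of queue $(i,k)$ is $R_{ik}$. By \eqref{coercive}, $\Phi(X)\le K\sum_lX(l)^2$.

From now on $z=z(Q)$. We have $\sum_lz_l=|Q|$ and, by Cauchy--Schwarz, $\Phi(Q)\ge|Q|^2/n$. Multiplication by $\nu$ or its transpose shrinks the range, maximum minus minimum, of a vector by the factor $1-1/K$. So \eqref{zdef} bounds the range of $z$ on each side by $KW^*$, and hence $|z_l|\le2KW^*$.

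The \emph{boundary term} is $\Xi=\sum_lz_lI_l$. It enters the drift of $\Phi$ through
\begin{equation}\label{PhiDrift}
\Phi(Q+X)=\Phi(Q)+2\sum_lz_lX(l)+\Phi(X),\qquad \sum_lz_l(\lambda-\sigma)(l)=\Xi-\eps|Q| .
\end{equation}

\subsubsection*{Conventions}
Let $\ell=K\log(n/\eps)$. We write $X\lesssim Y$ if $X\le C\ell^CY$ for an absolute constant $C$, and $X=\tO(Y)$ if $|X|\lesssim Y$. Until the end of Section \ref{sec:main} we assume
\begin{equation}\label{standing}
\eps\le\eps_0\qquad\text{and}\qquad \ell\le\eps^{-\kappa},
\end{equation}
for small absolute constants $\eps_0,\kappa>0$. We often absorb a factor $C\ell^C$ into a fixed positive power of $\eps$. Only finitely many absolute exponents occur, so one choice of $\kappa$ and $\eps_0$ serves throughout.

Let $N=\lceil\eps^{-5}\rceil$ and $\delta=\eps^{1/70}$. A \emph{scale} is an integer $H\in[\eps^{-1},\eps^{-3}]$. To a scale we attach
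\[
\Lambda=5KH,\qquad T=\lceil2\ell\Lambda\rceil,\qquad T_0=\lceil\eps^{-1/6}H\rceil .
\]
Thus $T\lesssim H$, $\sqrt H\le\eps^{1/2}H$ and $(1-1/\Lambda)^T\le(\eps/n)^2$. Time intervals are sets of integers.

\subsubsection*{Noise}
Write
\[
Q(t+1)=Q(t)+\lambda-\sigma(t)+\zeta(t+1),\qquad M(s,t)=\sum_{u=s+1}^t\zeta(u).
\]
The $\zeta(t)$ are martingale differences, and
\begin{equation}\label{Wdyn}
W_l(t)-W_l(s)=\sum_{u=s}^{t-1}\big(I_l(u)-\eps\big)+M(s,t)(l).
\end{equation}
A \emph{test} consists of a port $l$, times $s<t\le N+1$, and vectors $v(u)\in[-1,1]^n$ determined by the history up to time $u$. Its value is $\sum_{u=s}^{t-1}\langle v(u),\zeta_l(u+1)\rangle$.

\begin{lemma}\label{Noise}
Fix a list of at most $(n/\eps)^{30}$ tests. With probability at least $1-\eps^{10}$ the following hold for all $0\le s<t\le N+1$. Every port has $a(t)(l)\lesssim1$; we have $\|M(s,t)\|\lesssim\sqrt{t-s}$; and every listed test on $(s,t]$ has value $\tO(\sqrt{t-s})$.
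\end{lemma}

The proof is in Appendix \ref{app}. Our list contains the tests $M(s,t)(l)$ and the tests named in Sections \ref{sec:ports} and \ref{sec:main}. Each is indexed by a port, at most three times, a scale $H$, an integer of modulus at most $3KH$, an integer at most $n$ and one of $19$ exponents. So the list is short enough. We call the event of Lemma \ref{Noise} the \emph{good event}. Sections \ref{sec:L2} and \ref{sec:ports} are deterministic arguments on this event.

\begin{proposition}[State Space Collapse]\label{Collapse}
There is an absolute constant $\gamma>0$ such that the following holds on the good event. Let $H$ be a scale, and suppose that $W^*\le H$ throughout $[t_*-2T_0,t_*]\subset[0,N]$. Then, outside a set of at most $\eps^2n$ ports, every row $i$ and column $k$ that are idle at time $t_*$ satisfy $|z_i(t_*)+z_k(t_*)|\le\eps^\gamma H$. Consequently
\begin{equation}\label{XiBound}
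|\Xi(t_*)|\le \eps^\gamma H\,I^\Sigma(t_*)+\eps^2n\Lambda .
\end{equation}
\end{proposition}

\section{Proof of Collapse in Mean Square}\label{sec:L2}
In this section and the next we assume the hypotheses of Proposition \ref{Collapse}.

\begin{proposition}[Mean Square Collapse]\label{L2}
For all $s,t\in[t_*-T_0,t_*]$,
\[
\|\pi(t)-z(s)\|_2^2+\|z(t)-z(s)\|_2^2\lesssim\eps^{1/12}nH^2 .
\]
\end{proposition}

Call a matrix \emph{additive} if it has the form $(v_i+v_k)$. Let $\mC$ be the class of sets of queues $\{x'>y\}$, with $x'$ additive and $y\in\bR$. Our Lyapunov function is
\begin{equation}\label{Lya}
V(Q)=\int_0^\Lambda\max_{E\in\mC}\,(Q-y\lambda)(E)\,dy .
\end{equation}
If $\mC$ held all sets and $\Lambda$ were infinite, this would be $\sum Q_{ik}^2/(2\lambda_{ik})$, the function of \cite{BoMa01}. The idea is that $\mC$ is large enough to give a negative drift, and small enough to ignore the noise.

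\begin{proof}
\emph{Step 1: three facts.} First, for every matrix $X$,
\begin{equation}\label{stair}
\max_{E\in\mC}|X(E)|\le(1+\log_2n)\,n\|X\| .
\end{equation}
To see this, order the columns so that each row of $E$ is an initial segment. Split each segment into dyadic blocks, at most one of each length. For a given length, the rows that use a block form a rectangle with it. These rectangles have disjoint rows and disjoint columns, so together they contribute at most $n\|X\|$.

Second, let $\chi_y=\{x>y\}$, where $x=x(Q)$ and $y>0$. By \eqref{KKT}, $\sigma\le Q/y$ on $\chi_y$ and $\sigma\ge Q/y$ off it. So for every set $E$,
\begin{equation}\label{key}
(\sigma-\lambda)(\chi_y)-(\sigma-\lambda)(E)\le\frac1y\Big[(Q-y\lambda)(\chi_y)-(Q-y\lambda)(E)\Big].
\end{equation}
Also $\int_0^\Lambda(\sigma-\lambda)(\chi_y)\,dy=\langle\sigma-\lambda,x\rangle=\eps|Q|\ge0$.

Third, for additive $x'$ define
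\[
q(x')=\langle Q,x'\rangle-\tfrac12\langle\lambda,x'^2\rangle,\qquad \Gamma(Q,x')=V(Q)-q(x'),
\]
\[
g_y(Q,x')=\max_{E\in\mC}(Q-y\lambda)(E)-(Q-y\lambda)(\{x'>y\}).
\]
For $y\in[0,\Lambda]$ we have $0\le g_y\le2n\Lambda$. If $0\le x'\le\Lambda$, then $\Gamma(Q,x')=\int_0^\Lambda g_y\,dy$.

Over additive matrices, $q$ is maximized at $\hat x=(z_i+z_k)/\rho$, and $\hat x\le\Lambda$. Using the level sets of $\hat x$ in \eqref{Lya} gives $V(Q)\ge q(\hat x_+)\ge q(\hat x)$. So if $x'_{ik}=v_i+v_k$ with $v$ balanced, then by \eqref{coercive}
\begin{equation}\label{gapbound}
\Gamma(Q,x')\ge\tfrac12\langle\lambda,(x'-\hat x)^2\rangle\ge\frac\rho{2K}\|v-z/\rho\|_2^2 .
\end{equation}
We abbreviate $g_y(r)=g_y(Q(r),x(r))$ and $\Gamma(r)=\Gamma(Q(r),x(r))$.

\emph{Step 2: the drift.} Let $s<t$ with $t-s\le H^{2/3}$, and let $E_y$ attain the maximum in \eqref{Lya} at time $t$. Then
\[
V(t)-V(s)\le\int_0^\Lambda\Big[\sum_{r=s}^{t-1}(\lambda-\sigma(r))(E_y)+M(s,t)(E_y)\Big]dy .
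\]
For $r\in[s,t]$ we have $\sum_{i,k}|Q_{ik}(r)-Q_{ik}(t)|\lesssim nH^{2/3}$. So $E_y$ is within $\tO(nH^{2/3})$ of the maximum at time $r$. By \eqref{key}, for $1\le y\le\Lambda$,
\[
(\lambda-\sigma(r))(E_y)\le(\lambda-\sigma(r))(\chi_y(r))-\frac{g_y(r)}\Lambda+\frac{\tO(nH^{2/3})}{y}.
\]
For $y<1$ the same holds trivially with $4n$ as the last term. Integrate, and bound the noise by \eqref{stair}. This gives
\[
V(t)-V(s)+\frac1\Lambda\sum_{r=s}^{t-1}\Gamma(r)\lesssim nH^{4/3}.
\]
Adding over consecutive blocks, for all $s<t$ in $[t_*-2T_0,t_*]$,
\begin{equation}\label{Vdrift}
V(t)-V(s)+\frac1\Lambda\sum_{r=s}^{t-1}\Gamma(r)\lesssim nH^{2/3}T_0\lesssim\eps^{1/6}nH^2 .
\end{equation}

\emph{Step 3: a reference price.} Since $0\le V\le nH\Lambda$, \eqref{Vdrift} yields a time $t'\in[t_*-2T_0,t_*-T_0]$ with $\Gamma(t')\lesssim nH^3/T_0\le\eps^{1/6}nH^2$. Let $x'=x(t')$. For $t\in[t',t_*]$,
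\[
\Gamma(Q(t),x')=\Gamma(t')+V(t)-V(t')-\sum_lp_l(t')\big(W_l(t)-W_l(t')\big).
\]
By \eqref{Wdyn}, a workload falls by at most $\tO(\eps T_0+\sqrt{T_0})=\tO(\eps^{5/12}H)$ during our interval. With \eqref{Vdrift}, this gives $\Gamma(Q(t),x')\lesssim\eps^{1/6}nH^2$.

\emph{Step 4: the current price.} At time $t$, apply \eqref{key} with $E=\{x'>y\}$. The right side is $(g_y(Q(t),x')-g_y(t))/y$. The left side is at most $2n$, and its integral over $[0,\Lambda]$ is
\[
\eps|Q(t)|-\sum_lp_l(t')(\eps-I_l(t))\ge-\eps nH .
\]
Integrating over $[b,\Lambda]$, with $b=\eps^{1/12}H$, therefore gives
\[
-\eps nH-2nb\le\frac{\Gamma(Q(t),x')}{b}-\frac{\Gamma(t)-2n\Lambda b}{\Lambda}.
\]
So $\Gamma(t)\lesssim\eps^{1/12}nH^2$. By \eqref{gapbound}, both $\pi(t)$ and $\pi(t')$ are within $\tO(\eps^{1/24}\sqrt nH)$ of $z(t)$, for every $t\in[t',t_*]$. The triangle inequality finishes the proof.
\end{proof}

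\section{Proof of State Space Collapse}\label{sec:ports}
Proposition \ref{L2} leaves too many exceptional ports, because a typical port is idle for only a fraction $\eps$ of its capacity. We now show that a port collapses if few of its jobs involve exceptional ports. Repeating this argument shrinks the exceptional set. Every statement about rows also holds for columns.

Order the rows by increasing $z_i(t)$, breaking ties by index, and order the columns in the same way. Let $F(t)$ consist of the first $\lceil\delta^3n\rceil-1$ rows and the first $\lceil\delta^3n\rceil-1$ columns. For all $s,t\in[t_*-T_0,t_*]$:
\begin{itemize}
\item[(G1)] Fewer than $\delta^3n$ ports have $|\pi_l(s)-z_l(t)|>\delta H$.
\item[(G2)] Every row has $|\sum_k\nu_{ik}(z_k(s)-z_k(t))|\le\delta H/2$.
\item[(G3)] If $s\le t$, every port has $z_l(t)\ge z_l(s)-\delta H$.
\item[(G4)] Every row $i\notin F(t)$ has $\min_{i'}\pi_{i'}(s)\le z_i(t)+\delta H$.
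\end{itemize}
Here (G1) and (G2) follow from Proposition \ref{L2}, by Markov's inequality and Cauchy--Schwarz. Next, (G3) follows from (G2), \eqref{zdef} and \eqref{Wdyn}. Finally, (G4) holds because one of the first $\lceil\delta^3n\rceil$ rows is not counted in (G1).

We also need an entrywise bound on the queues. While $W^*\le H$ we have $\sigma\ge Q/\Lambda$, so $Q(u+1)\le(1-1/\Lambda)Q(u)+\lambda+\zeta(u+1)$. Hence, if $W^*\le H$ on $[t_0,s]$ and $T\le s-t_0\le42T$,
\begin{equation}\label{entry}
Q_{ik}(s)\le\frac{2K\Lambda}n+Z_{ik}(s),\qquad Z(s)=\sum_{u=t_0+1}^s(1-1/\Lambda)^{s-u}\zeta(u).
\end{equation}
The matrix $Z(s)$ is a convex combination of the $M(u,s)$, so $\|Z(s)\|\lesssim\sqrt H$. For any matrix $X$, any set $\mK$ of columns and any $b>0$,
\begin{equation}\label{mixing}
\#\{i:X_i(\mK)>b\}\le|\mK|\,\|X\|^2/b^2 .
\end{equation}

\subsubsection*{A Single Port}
Let $\eta_0=\delta$ and $\eta_{j+1}=\eta_j^{1/8}$. Fix $\eta\in\{\eta_0,\dots,\eta_{18}\}$ and a time $t_0\in[t_*-42T,t_*-6T]$, and put $J=[t_0+T,t_*]$. Suppose that for each $s\in J$ we have a set of ports $\mB(s)\supset F(t_0)$ with
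\begin{equation}\label{env}
|\mB(s)|\le\eta n,\qquad|\pi_l(s)-z_l(t_0)|\le\eta H\quad\text{for }l\notin\mB(s).
\end{equation}
Call row $i$ \emph{typical} if $\sum_{s\in J}\sum_{k\in\mB(s)}\sigma_{ik}(s)\le\eta H$. Call it \emph{clear at time $t$} if $\sum_{k\in\mB(t)}Q_{ik}(t)\le\eta H$.

\begin{lemma}\label{Port}
Let $i$ be a typical row, let $u,t\in J$ and $w\in\bR$, and put $h=\eta^{1/7}H$.
\begin{itemize}
\item[(a)] If $t\ge u+T$ and $i$ is clear at time $t$, then $\pi_i(t)\ge z_i(u)-h$.
\item[(b)] If $\pi_i(s)\ge w$ for at least $T$ times $s\in J$ with $s<t$, then $z_i(t)\ge w-h$.
\item[(c)] Suppose that $u-T\in J$, $t\ge u$, $w\ge z_i(u)$ and
\[
\sum_{s=u-T}^{t_*}I_i(s)\,\bI[\pi_i(s)>w]\le\eta H .
\]
Then $z_i(t)\le w+h$. If also $i$ is clear at time $t$ and $\min_{i'}\pi_{i'}(t)\le w$, then $\pi_i(t)\le w+h$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $i$ from matrix entries. Put $\theta=\eta^{1/2}$ and $\tau=\theta^{1/3}H$. An error of $2\tau+\tO(\theta^{1/2}H)$ is less than $h$. Let $c_k=z_k(t_0)$ and $w_0=-\min_{k\notin F(t_0)}c_k$. Since $x\ge0$, (G4) for columns gives
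\begin{equation}\label{floor}
\pi_i(s)\ge w_0-\delta H\qquad(s\in J).
\end{equation}

\emph{Comparison with a constant price.} A \emph{level} is an integer $v\in[w_0+\theta H,3KH]$. Given a level, put $\xi_k=\max\{v+c_k,\theta H\}\le\Lambda$. For $k\notin\mB(s)$ we have $\xi_k=v+c_k$, so
\begin{equation}\label{xxi}
|x_k(s)-\xi_k-(\pi_i(s)-v)|\le\eta H .
\end{equation}
Define
\[
D_k(s)=\sum_{r=t_0+1}^s(1-1/\xi_k)^{s-r}\zeta_k(r),\qquad U_k(s)=Q_k(s)-\lambda_k\xi_k-D_k(s).
\]
The sum of the $D_k(s)$ over an initial segment of the columns, in their order at time $t_0$, is one of our tests. By summation by parts,
\begin{equation}\label{Dtest}
\sum_k\psi_kD_k(s)=\tO\big(\sqrt H\max_k|\psi_k|\big)\quad\text{if $\psi_k$ is a monotone function of $c_k$.}
\end{equation}
The noise cancels from the recursion for $U$:
\begin{equation}\label{Urec}
U_k(s+1)=(1-1/\xi_k)U_k(s)+f_k(s),\qquad f_k=\sigma_k\frac{x_k-\xi_k}{\xi_k}.
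\end{equation}

Let $\Delta^\pm=\sum_k(U_k)_\pm$ be the sums of the positive and negative parts. Both are $\tO(H)$ on $J$. We have $\sum_k\lambda_k\xi_k=v+\sum_k\nu_kc_k+\tO(\eta H)$. So \eqref{zdef}, (G2) and \eqref{Dtest} give
\begin{equation}\label{diff}
|\Delta^+(s)-\Delta^-(s)-(z_i(s)-v)|\le\theta H .
\end{equation}
From time $s$ to $s+1$, the difference $\Delta^+-\Delta^-$ changes by $I_i-\eps+\sum_kD_k/\xi_k$. By \eqref{Dtest}, this is within $\theta$ of $I_i(s)$.

For every $k$ we have $|f_k|\le2\sigma_k/\theta$. For $k\notin\mB(s)$, \eqref{xxi} gives $f_k\le\theta\sigma_k$ when $\pi_i\le v$, and $f_k\ge-\theta\sigma_k$ when $\pi_i>v$. Put $G=\Delta^+$ in the first case and $G=\Delta^-$ in the second. Then \eqref{Urec} contracts $G$. The known change in $\Delta^+-\Delta^-$ controls the other sum, and we obtain
\begin{align}
\Delta^-(s+1)&\le\Delta^-(s)-G(s)/\Lambda+e(s),\label{minus}\\
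\Delta^+(s+1)&\le\Delta^+(s)-G(s)/\Lambda+e(s)+I_i(s)\bI[\pi_i(s)>v].\label{plus}
\end{align}
Here $e(s)=2\theta+\frac2\theta\sum_{k\in\mB(s)}\sigma_k(s)$. Since the row is typical, $\sum_{s\in J}e(s)\lesssim\theta H$.

\emph{A lower bound.} We claim that
\begin{equation}\label{zfloor}
z_i(t)\ge w_0-\tO(\theta^{1/2}H)\qquad\text{for }t\in[t_0+2T,t_*].
\end{equation}
Take $v=\lceil w_0+\theta H\rceil$ and $\mK=\{k:\xi_k\ge\theta^{1/2}H\}$. By \eqref{floor} and \eqref{xxi}, $f_k\ge-2\theta^{1/2}\sigma_k$ for $k\in\mK\setminus\mB(s)$. Also $f_k\ge-\sigma_k$ always. So \eqref{Urec} gives $\sum_{k\in\mK}(U_k(t))_-\lesssim\theta^{1/2}H$. By \eqref{Dtest},
\[
W_i(t)\ge\sum_{k\in\mK}Q_k(t)\ge\sum_k\lambda_k\xi_k-\tO(\theta^{1/2}H).
\]
The claim follows from \eqref{zdef} and (G2).

\emph{Part (a).} Take $v=\lfloor z_i(u)\rfloor$. If $v$ is not a level, then $v<w_0+\theta H$ and \eqref{floor} suffices. Otherwise (G3) and \eqref{diff} give $G(s)\ge\Delta^-(s)-2\theta H$ for $s\ge u$. So \eqref{minus} gives $\Delta^-(t)\lesssim\theta H$.

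Suppose that $\pi_i(t)\le v-2\tau$. Then $0\le x_k(t)\le\xi_k-\tau$, and so $\xi_k\geq\tau$, for $k\notin\mB(t)$. Let $\psi_k=1/\max\{\xi_k,\tau\}$. Since $Q_k=\sigma_kx_k$ and the row is clear,
\[
\sum_k\psi_kQ_k(t)\le1-\frac\tau\Lambda+\frac{\eta H}\tau .
\]
On the other hand, by \eqref{Dtest},
\[
\sum_k\psi_kQ_k(t)\ge\sum_{k\notin\mB(t)}\lambda_k-\tO\Big(\frac{\theta H}\tau\Big)\ge1-\tO(\theta^{2/3}).
\]
These contradict each other, because $\tau/\Lambda=\theta^{1/3}/(5K)$.

\emph{Part (b).} Take $v=\lceil w\rceil-1\le2H$. If $v$ is not a level, use \eqref{zfloor}. Otherwise $G=\Delta^-$ at $T$ or more of the times before $t$. So \eqref{minus} gives $\Delta^-(t)\lesssim\theta H$, and we conclude by \eqref{diff}.

\emph{Part (c).} We may assume $w<2KH$, since otherwise there is nothing to prove. Let $v$ be the least level with $v\geq w$. By \eqref{zfloor}, $v\le w+\tO(\theta^{1/2}H)$. Since $G\ge\min\{\Delta^+,\Delta^-\}$, applying \eqref{minus} and \eqref{plus} on $[u-T,u]$ shows that this minimum is $\tO(\theta H)$ at time $u$. As $z_i(u)\le v$, \eqref{diff} gives $\Delta^+(u)\lesssim\theta H$. By \eqref{plus}, $\Delta^+(t)\lesssim\theta H$ as well. The bound on $z_i(t)$ now follows from \eqref{diff}.

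Under the extra hypotheses, suppose that $\pi_i(t)\ge v+2\tau$. Then $p_i(t)\ge\pi_i(t)-\min_{i'}\pi_{i'}(t)\ge2\tau$, so the row is not idle and $x_k\ge\tau$ for all $k$. Also $x_k\ge\xi_k+\tau$ for $k\notin\mB(t)$. Therefore, using \eqref{Dtest},
\[
1=\sum_k\sigma_k\le\sum_k\frac{Q_k}{\xi_k+\tau}+\frac{\eta H}\tau\le\sum_k\frac{\lambda_k\xi_k}{\xi_k+\tau}+\tO(\theta^{2/3})\le1-\frac\tau{2\Lambda}+\tO(\theta^{2/3}).
\]
This is again a contradiction.
\end{proof}

\subsubsection*{Shrinking the Exceptional Set}
\begin{proof}[Proof of Proposition \ref{Collapse}]
For $0\le j\le18$, let $t_j=t_*-(42-2j)T$ and $J_j=[t_j+T,t_*]$. We construct sets
\[
\mB_j(s)=F(t_j)\cup\mA_j\cup\mU_j(s),\qquad s\in J_j,
\]
that satisfy \eqref{env} with accuracy $\eta_j$ and reference time $t_j$. Let $\mA_0$ be empty, and let $\mU_0(s)$ be the set in (G1) with $t=t_0$. Given $\mB_j$, let $\mA_{j+1}$ be the set of ports that are not typical, and $\mU_{j+1}(s)$ the set of ports that are not clear at time $s$.

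\emph{Accuracy.} Let $j<18$, $t\in J_{j+1}$ and $i\notin\mB_{j+1}(t)$. Apply Lemma \ref{Port}(a) and (c) with $u=t_{j+1}$ and $w=z_i(u)+\delta H$. By (G4), $\min_{i'}\pi_{i'}(s)\le w$ at all times in $J_j$. An idle row attains this minimum, so the sum in (c) is zero. We get $|\pi_i(t)-z_i(t_{j+1})|\le(\delta+\eta_j^{1/7})H\le\eta_{j+1}H$.

\emph{Size.} Let $\alpha_j=|\mA_j|$, $\mu_j=\max_s|\mU_j(s)|$ and $m_j=\alpha_j+\mu_j$. Assume inductively that $m_j\lesssim\delta^2n$, which gives $|\mB_j(s)|\le\eta_jn$. Use \eqref{entry} with starting time $t_j$. Summing the queue dynamics over $J_j$ also gives, entrywise,
\[
\sum_{s\in J_j}\sigma(s)\le\tO(H/n)+Z',\qquad Z'=Z(t_j+T)+M(t_j+T,t_*+1),
\]
where $\|Z'\|\lesssim\sqrt H$. The set $F(t_j)$ is known at time $t_j$. So the sums of $Z(s)$ and of $M(t_j+T,t_*+1)$ over the part of a row in $F(t_j)$ are tests, and are $\tO(\sqrt H)$. The terms $\tO(H/n)$, summed over $\mB_j(s)$, contribute $\tO(\delta^2H)$. Together these are below $\delta H/3$.

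Hence a row that is not clear at time $s$ has $Z_i(s)(\mB_j(s)\setminus F(t_j))>\delta H/3$. A row that is not typical has
\[
Z'_i(\mA_j)>\frac{\delta H}3\qquad\text{or}\qquad\sum_{s\in J_j}\sum_{k\in\mU_j(s)}\sigma_{ik}(s)>\frac{\delta H}3 .
\]
The last sum, totalled over rows, is at most $|J_j|\mu_j$. So \eqref{mixing} and Markov's inequality give
\[
\mu_{j+1}\lesssim\eps^{1/2}m_j,\qquad\alpha_{j+1}\lesssim\eps^{1/2}\alpha_j+\mu_j/\delta .
\]
Since $m_0<\delta^3n$, we have $m_1\lesssim\delta^2n$. Two steps of the recursion give $m_{j+2}\le\eps^{1/3}m_j$. This closes the induction and shows that $m_{19}\le\eps^3n$.

\emph{Idle pairs.} It remains to compare $z$ with $\pi$ at all but a few ports, including those in $F$. Apply Lemma \ref{Port} with $\mB_{18}$, so that $J=[t_*-5T,t_*]$ and $h=\eta_{18}^{1/7}H$. Put $u_1=t_*-3T$ and $u_2=t_*-T$.

Let $i$ and $k$ be typical and let $t\ge u_1$. By (b), among the first $2T$ times of $J$ there is a time $s$ with $\pi_i(s)<z_i(t)+2h$ and $\pi_k(s)<z_k(t)+2h$. Since $x_{ik}(s)\ge0$,
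\begin{equation}\label{cone}
z_i(t)+z_k(t)\ge-4h .
\end{equation}

Now let $s\in[u_2-T,t_*]$. Suppose that some idle column $k$ is typical and clear at time $s$. Every typical idle row $i$ has $x_{ik}(s)=0$. So (a), \eqref{cone} and (G3) give
\[
\pi_i(s)=-\pi_k(s)\le-z_k(u_1)+h\le z_i(u_1)+5h\le z_i(u_2)+6h .
\]
If there is no such column, then $I^\Sigma(s)\le m_{19}$. Take $u=u_2$ and $w=z_i(u_2)+6h$ in (c). The sums in its hypothesis, totalled over typical rows, are then $\tO(\eps^3nH)$. So the hypothesis fails for at most $\tO(\eps^3n/\delta)$ typical rows. Every other typical row that is clear at time $t_*$ satisfies, by (c) and (a),
\[
z_i(t_*)\le z_i(u_2)+7h\le\pi_i(t_*)+8h .
\]
The same holds for columns, and we have excluded at most $\eps^2n$ ports. An idle row and an idle column have $\pi_i+\pi_k=0$. So outside the excluded set they satisfy $-4h\le z_i(t_*)+z_k(t_*)\le16h$. We define $\gamma$ by $\eps^\gamma=\eta_{18}^{1/8}$.

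Finally, $\Xi=0$ if $I^\Sigma=0$, and otherwise $\Xi=\sum_{i,k}I_iI_k(z_i+z_k)/I^\Sigma$. Pairs containing an excluded port have total weight at most $\eps^2n$, and $|z_i+z_k|\le\Lambda$. This proves \eqref{XiBound}.
\end{proof}

\section{Proof of the Queue Size Formula}\label{sec:main}
The error in Proposition \ref{Collapse} is relative to $H$, and so far we only know that $W^*$ is at most about $\eps^{-2}$. The next result uses collapse at one scale to pass to a smaller one.

\begin{proposition}[Descent]\label{Descent}
On the good event, let $H\ge\eps^{-1-\gamma/2}$ be a scale and suppose that $W^*\le H$ on $[t',N]$. Then $W^*\le3H/4$ on $[t'+\tO(H/\eps),N]$.
\end{proposition}

\begin{proof}
\emph{The total queue size.} Put $h=\eps^\gamma H$, $T_1=\lceil T/\eps\rceil$ and $Y=\Phi(Q)-2h|Q|$. Note that $Y\le\Lambda|Q|$. By \eqref{PhiDrift},
\[
Y(u+1)-Y(u)=2\Xi-2hI^\Sigma-2\eps|Q|+2\eps nh+\Phi(a-S)+\sum_l(2z_l-h)\zeta(l),
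\]
where $a$, $S$ and $\zeta$ are taken at time $u+1$ and the rest at time $u$. We have $\Phi(a-S)\lesssim n$. For $u\ge t'+2T_0$, \eqref{XiBound} therefore gives
\[
Y(u+1)\le(1-\eps/\Lambda)Y(u)+\tO(\eps nh+n+\eps^2nH)+\sum_l(2z_l-h)\zeta(l).
\]
Iterate this over the $T_1$ slots before a time $t\ge t'':=t'+2T_0+T_1$. The discounted noise at port $l$ is $\Lambda$ times a test, in which every coordinate of $v(u)$ equals
\[
(1-\eps/\Lambda)^{t-1-u}\,\bI[W^*(u)\le H]\,(2z_l(u)-h)/\Lambda .
\]
Hence
\[
Y(t)\lesssim nH^2\big(\eps^\gamma+(\eps H)^{-1}+\eps+(\eps H)^{-1/2}\big)\lesssim\eps^{\gamma/4}nH^2 .
\]
Since $|Q|^2/n\le\Phi(Q)\le Y+2nhH$, we get $|Q(t)|\lesssim\eps^{\gamma/8}nH$ on $[t'',N]$.

\emph{The largest workload.} Let $L=\lceil\log_2n\rceil+2$, $d=H/(8L)$ and $w_j=H/2+2jd$. Let $n_j$ be the largest number of ports with $W_l(s)>w_j$ at any one time $s\in[t''+jT_1,N]$. Then $n_j\le n_0\lesssim\eps^{\gamma/8}n$. We show that $n_{j+1}\le n_j/2$. This gives $n_L=0$, which is the claim because $w_L=3H/4$.

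Suppose that row $i$ is idle at such a time $s$ and has $W_i>w_j+d$. Then $x_{ik}=p_k\le W_k$. By \eqref{KKT}, at most $w_j$ of its jobs go to columns with $W_k\le w_j$. So more than $d$ go to the other columns, of which there are at most $n_j$. In \eqref{entry}, started at $s-T$, the first term accounts for at most $d/2$ of these jobs. By \eqref{mixing}, the number of idle ports with workload above $w_j+d$ is thus $\tO(n_j/H)$. Over $T_1$ slots, the total idleness of ports while above $w_j+d$ is $\tO(n_j/\eps)$.

Now let $t\ge t''+(j+1)T_1$ and $W_l(t)>w_{j+1}$. Let $s\ge t-T_1$ be the least time such that $W_l>w_j+d$ on $[s,t]$. By \eqref{Wdyn},
\[
\sum_{u=s}^{t-1}I_l(u)\ge W_l(t)-W_l(s)+\frac\eps2(t-s)-\tO(1/\eps).
\]
Either $W_l(s)\le w_j+d+\tO(1)$, or $t-s=T_1\ge4H/\eps$. In both cases the right side is at least $d/2$. Therefore $n_{j+1}\lesssim n_j/(\eps H)\le\eps^{\gamma/2}n_j$, and so $n_{j+1}\le n_j/2$.
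\end{proof}

\begin{proof}[Proof of Theorem \ref{MainThrm}]
Let the process be stationary. By Lemma \ref{Crude}, all moments are finite. The mean drift of $W_l$ is zero, so $\bE S(l)=\rho$ and $\bE I^\Sigma=n\eps$. The mean drift of $\Phi$ is also zero, so \eqref{PhiDrift} gives
\[
2\eps\,\bE|Q|=2\,\bE\Xi+\bE\Phi(a-\lambda)+\bE\Phi(\lambda-S).
\]
By independence and Foster's identity, $\bE\Phi(a-\lambda)=\sum_{i,k}\lambda_{ik}(1-\lambda_{ik})R_{ik}$ is within $2n\eps$ of $2\beta(\nu)$. Also $0\le\bE\Phi(\lambda-S)\le K\sum_l\mathrm{Var}(S(l))\le2Kn\eps$. Hence
\begin{equation}\label{identity}
\big|\eps\,\bE|Q|-\beta(\nu)\big|\le\bE|\Xi|+2Kn\eps .
\end{equation}

Assume \eqref{standing}. By Lemmas \ref{Crude} and \ref{Noise}, with probability at least $1-2\eps^{10}$ the good event holds and $W^*\le\lfloor\eps^{-3}\rfloor$ on $[0,N]$. On this event, apply Proposition \ref{Descent} $O(\log(1/\eps))$ times. This uses $\tO(\eps^{-4})\le N/2$ slots, and shows that $W^*\le H_*:=\lceil\eps^{-1-\gamma/2}\rceil$ on $[N/2,N]$. So \eqref{XiBound} holds at time $N$ with $H=H_*$.

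Off this event, we use $|\Xi|\le4KnW^*$, Cauchy--Schwarz and Lemma \ref{Crude}. Altogether,
\[
\bE|\Xi(N)|\le\eps^\gamma H_*\,n\eps+5K\eps^2nH_*+\tO(\eps^3n)\le3\eps^{\gamma/2}n .
\]
With \eqref{identity}, this proves the theorem under \eqref{standing}, with $c=\gamma/2$.

If \eqref{standing} fails, then $1/\eps\le C(K\log2n)^{2/\kappa}$ for an absolute constant $C$. By Lemma \ref{Crude}, $\bE|Q|\le n\,\bE W^*=O(n\eps^{-2}\log(n/\eps))$. Also $\beta(\nu)/\eps\le n/\eps$. After enlarging $C$, both are at most $Cn(K\log2n)^C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For Bernoulli traffic that loads all ports equally and is within a factor $K$ of uniform, proportionally fair scheduling obeys its heavy traffic formula as soon as $1/(1-\rho)$ exceeds a power of $K\log 2n$. This holds however the matching is drawn, and it proves Zhong's conjecture in that setting.

Several questions remain. We do not know whether the factor $(K\log2n)^C$ can be removed at fixed load. Unequal port loads would require a substitute for the near monotonicity of workloads in \eqref{Wdyn}. Sparse rate matrices would require one for \eqref{coercive}. Our exponent $c$ is extremely small, and we have not tried to improve it. Finally, inequality \eqref{key} uses nothing about matchings, so the function \eqref{Lya} may be useful in other switched networks whose price level sets form a small class.

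\appendix
\section{Other Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{Crude}]
Every port is served at rate $\sigma(l)\ge W_l/W^*$. Indeed, if $p_l>0$ then $\sigma(l)=1$. If $p_l=0$ then $x\le W^*$ at that port, and \eqref{KKT} applies.

Let $\phi=\eps/8$ and $\Psi=\sum_le^{\phi W_l}$. In one slot, the mean of $e^{\phi W_l}$ is multiplied by at most
\[
\exp\big(\rho(e^\phi-1)-\sigma(l)(1-e^{-\phi})\big)\le\exp\big(\phi(\rho-\sigma(l))+2\phi^2\big).
\]
This factor is at most $2$. It is at most $1-\phi^2$ if $W_l\ge(1-\eps/2)W^*$. Each other port has $e^{\phi W_l}\le\Psi e^{-4\phi^2W^*}$. Put $b=\log(8n/\phi^2)/(4\phi^2)$. Treating the cases $W^*\ge b$ and $W^*<b$ separately gives
\[
\bE[\Psi(t+1)\,|\,Q(t)]\le(1-\phi^2/2)\Psi(t)+4ne^{\phi b}.
\]
The empty state can be reached from every state. So, by Foster's criterion, there is a unique stationary distribution. Iterating the last inequality and using Fatou's lemma, it satisfies $\bE\Psi\le8n\phi^{-2}e^{\phi b}$. Markov's inequality completes the proof.
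\end{proof}

\begin{proof}[Proof of Lemma \ref{Noise}]
We have $\bE e^{a(t)(l)}\le e^{e-1}$. So there is $b=O(\log(n/\eps))$ such that, in a given slot, some port receives more than $b$ jobs with probability at most $(\eps/n)^{40}$. Let $a'(t)$ be zero in such a slot and equal to $a(t)$ otherwise. With probability at least $1-\eps^{10}/2$, we have $a'=a$ up to time $N+1$. Replacing $\lambda$ by $\bE a'(t)$ changes each sum in the lemma by at most one.

The matrices $\zeta'(t)=a'(t)-\bE a'(t)-S(t)+\sigma(t-1)$ are martingale differences. Each of their rows and columns has $L_1$-norm at most $b+3$, so $\|\zeta'(t)\|\le b+3$. The rectangular matrix Azuma inequality \cite[Section 7]{Tr12} states that a sum of $r$ martingale differences of size $n\times n$ and norm at most $b+3$ has norm at least $y$ with probability at most
\[
2n\exp\Big(-\frac{y^2}{8r(b+3)^2}\Big).
\]
The scalar Azuma inequality gives the same bound for each test. Take $y=C(b+3)\sqrt{r\log(n/\eps)}$ with $C$ large, and apply a union bound over all intervals and listed tests.
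\end{proof}

\begin{thebibliography}{99}
\bibitem{AmWa26} T.~Ameen and W.~Wang, \emph{Approaching optimal scaling of queue size for an input-queued switch}, arXiv:2610.37521 (2026).
\bibitem{BoMa01} T.~Bonald and L.~Massouli\'e, \emph{Impact of fairness on Internet performance}, Proc.\ ACM SIGMETRICS (2001).
\bibitem{ErSr12} A.~Eryilmaz and R.~Srikant, \emph{Asymptotically tight steady-state queue length bounds implied by drift conditions}, Queueing Syst.\ \textbf{72} (2012).
\bibitem{Fo49} R.~M.~Foster, \emph{The average impedance of an electrical network}, Reissner Anniversary Volume, Edwards, 1949.
\bibitem{KKLW09} W.~N.~Kang, F.~P.~Kelly, N.~H.~Lee and R.~J.~Williams, \emph{State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy}, Ann.\ Appl.\ Probab.\ \textbf{19} (2009).
\bibitem{Ke97} F.~P.~Kelly, \emph{Charging and rate control for elastic traffic}, Eur.\ Trans.\ Telecommun.\ \textbf{8} (1997).
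\bibitem{Kr70} S.~N.~Kruzhkov, \emph{First order quasilinear equations in several independent variables}, Math.\ USSR Sb.\ \textbf{10} (1970).
\bibitem{MaSr16} S.~T.~Maguluri and R.~Srikant, \emph{Heavy traffic queue length behavior in a switch under the MaxWeight algorithm}, Stoch.\ Syst.\ \textbf{6} (2016).
\bibitem{MuSa91} D.~W.~M\"uller and G.~Sawitzki, \emph{Excess mass estimates and tests for multimodality}, J.\ Amer.\ Statist.\ Assoc.\ \textbf{86} (1991).
\bibitem{NMC07} M.~J.~Neely, E.~Modiano and Y.-S.~Cheng, \emph{Logarithmic delay for $N\times N$ packet switches under the crossbar constraint}, IEEE/ACM Trans.\ Netw.\ \textbf{15} (2007).
\bibitem{Po95} W.~Polonik, \emph{Measuring mass concentrations and estimating density contour clusters: an excess mass approach}, Ann.\ Statist.\ \textbf{23} (1995).
\bibitem{STZ11} D.~Shah, J.~N.~Tsitsiklis and Y.~Zhong, \emph{Optimal scaling of average queue sizes in an input-queued switch: an open problem}, Queueing Syst.\ \textbf{68} (2011).
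\bibitem{STZ16} D.~Shah, J.~N.~Tsitsiklis and Y.~Zhong, \emph{On queue-size scaling for input-queued switches}, Stoch.\ Syst.\ \textbf{6} (2016).
\bibitem{SWZ14} D.~Shah, N.~S.~Walton and Y.~Zhong, \emph{Optimal queue-size scaling in switched networks}, Ann.\ Appl.\ Probab.\ \textbf{24} (2014).
\bibitem{ShWi11} D.~Shah and D.~Wischik, \emph{Fluid models of congestion collapse in overloaded switched networks}, Queueing Syst.\ \textbf{69} (2011).
\bibitem{Tr12} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found.\ Comput.\ Math.\ \textbf{12} (2012).
\bibitem{Wa13} N.~Walton, \emph{Stability of MaxWeight-$(\alpha,g)$}, arXiv:1301.3723 (2013).
\bibitem{WMSY22} W.~Wang, S.~T.~Maguluri, R.~Srikant and L.~Ying, \emph{Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies}, Math.\ Oper.\ Res.\ \textbf{47} (2022).
\bibitem{WeSr22} W.~Weng and R.~Srikant, \emph{An algorithm for improved delay-scaling in input-queued switches}, Queueing Syst.\ \textbf{100} (2022).
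\bibitem{XuZh20} J.~Xu and Y.~Zhong, \emph{Improved queue-size scaling for input-queued switches via graph factorization}, Adv.\ Appl.\ Probab.\ \textbf{52} (2020).
\bibitem{Zh12} Y.~Zhong, \emph{Resource allocation in stochastic processing networks: performance and scaling}, Ph.D.\ thesis, MIT, 2012.
\end{thebibliography}

\end{document}
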